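# Bounding the Performance Gap of Conservative Density Estimation via Ratio Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) fits a policy on one state distribution and deploys it on another. For Conservative Density Estimation (CDE), Cen et al. (2024) bound the resulting performance gap by a total variation term plus a remainder that vanishes at rate $N^{-1/(4+h)}$ for every $h>0$. Their proof compares several stationary distributions and needs an assumption on the one induced by the learned policy. We give a shorter proof in which that distribution never appears. After a telescoping identity, it suffices to split one density ratio at a fixed level. The proof keeps the constant, removes the assumption, and gives a remainder of order $N^{-1/4}$. It also avoids an invalid change of measure in the original argument.

## 1 Introduction

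Offline RL learns to act from a fixed collection of transitions. Its guarantees must therefore convert accuracy on the recorded states into return along states that the data may rarely visit.

Cen et al. (2024) give such a guarantee for CDE, which estimates an optimal stationary distribution $d^*$ and then fits a policy $\pi$ to it. Their main performance theorem is their Theorem 2, stated in full as their Theorem 3. For $N$ samples from $d^{\mathcal D}$, it asserts that

$$
V^*(\rho_0)-V^\pi(\rho_0)\le \frac{2R_{\max}}{1-\gamma}D_{\rm TV}\big(d^{\mathcal D}(s)\,\|\,d^*(s)\big)+e_N,
$$

where $N^{1/(4+h)}e_N\to0$ in probability for every $h>0$.

Their argument bounds the gap by a distance between state-action distributions and splits that distance through a hybrid distribution. One piece is controlled by assuming that $d^\pi(s)$ is at least as close to $d^*(s)$ as the data are (their Assumption 4). The other is a policy error averaged under $d^*$, which is subsequently treated as an average under $d^{\mathcal D}$. Section 4.1 shows that the resulting lemma is false.

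We work directly with the ratio $u=d^*(s)/d^{\mathcal D}(s)$ and use

$$u\le K+(u-K)_+ .$$

The first summand costs only a constant factor in the statistical error. For a suitable fixed $K$, the second fits inside the total variation term that the theorem already allows. Our contributions are as follows.

1. We prove the performance theorem by one chain of inequalities (Appendix A.1). There is no decomposition lemma, hybrid distribution, or perturbation bound for stationary distributions.

2. The same chain gives more under fewer hypotheses. Their Assumption 4 is unnecessary, $e_N=O_P(N^{-1/4})$, and the gap itself tends to zero. The ratio $u$ may be unbounded.

3. We also give a brief proof of their other theorem, on out-of-distribution (OOD) importance ratios, in a corrected form. An example shows that it is false as printed.

## 2 Related Work

**Performance gaps from policy errors.** Our starting identity is the performance difference lemma of Kakade & Langford (2002). Xu et al. (2020) bound the value gap by the policy error under the expert's state distribution. The closest follow-up to CDE's analysis is Koirala et al. (2025), in safe offline RL. They already replace CDE's Assumption 4 by an error-propagation argument, and observe that the gap should then vanish with the sample size. Their route first bounds $D_{\rm TV}(d^\pi\|d^*)$ and then derives a value bound averaged under $d^*$ (their Lemmas 1 and 2). We obtain that value bound directly by telescoping, and transfer it to $d^{\mathcal D}$ in the same calculation.

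**Truncated density ratios.** Truncating importance weights is a standard device (Ionides, 2008), recently used for unbounded covariate shift by Wang & Goel (2026). In offline RL, Xie et al. (2021) split a comparator's occupancy into an on-support and an off-support part, at a threshold chosen only in the analysis. Our split is an elementary instance of their idea. What we add is the choice of threshold that yields exactly the CDE bound without a concentrability assumption.

## 3 Method

### 3.1 Preliminaries

Consider an MDP $\langle\mathcal S,\mathcal A,T,r,\gamma,\rho_0\rangle$ on standard Borel spaces, with $|r|\le R_{\max}$ and $0<\gamma<1$. A policy $\pi$ has value functions $V^\pi,Q^\pi$ and return $V^\pi(\rho_0)=\mathbb E_{\rho_0}V^\pi$. Its **stationary distribution** is

$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(s_t,a_t),$$

with state marginal $d^\pi(s)$.

For bounded measurable $v$, put $A_v(s,a)=r(s,a)+\gamma\mathbb E_{s'\sim T(\cdot|s,a)}v(s')-v(s)$. Taking expectations in the telescoping sum $\sum_t\gamma^t(\gamma v(s_{t+1})-v(s_t))=-v(s_0)$ gives

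$$
(1-\gamma)\big(V^\pi(\rho_0)-\mathbb E_{\rho_0}v\big)=\mathbb E_{d^\pi}A_v. \tag{1}
$$

We use $D_{\rm TV}(p\|q)=\sup_E|p(E)-q(E)|$. A sequence is $O_P(b_N)$ if its ratio to $b_N$ is bounded in probability. Besides Jensen's inequality, we need two textbook facts, and the original proof relies on the same tools.

- **Pinsker's inequality.** $D_{\rm TV}(p\|q)\le\sqrt{D_{\rm KL}(p\|q)/2}$.
- **Donsker classes.** A class $\mathcal F$ is $P$-Donsker if the empirical process $\sqrt N(P_N-P)$ converges weakly to a tight limit in $\ell^\infty(\mathcal F)$. By continuity of the norm, $\sup_{g\in\mathcal F}|P_Ng-Pg|=O_P(N^{-1/2})$ (van der Vaart, 1998, Chapters 18–19). Outer probability is understood if the supremum is not measurable.

### 3.2 Conservative Density Estimation

We recall the setting of the original theorem. The data distribution and the target are fixed as $N$ grows, and $s_1,\dots,s_N$ are i.i.d. from $d^{\mathcal D}(s)$.

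#### 3.2.1 The Target Distribution

CDE mixes the data with an OOD distribution $\mu(s,a)=d^{\mathcal D}(s)\pi^\mu(a|s)$ to form

$$\hat d^{\mathcal D}=\zeta d^{\mathcal D}+(1-\zeta)\mu=d^{\mathcal D}(s)\,\hat\pi^{\mathcal D}(a|s).$$

It defines the optimal distribution by $d^*=\tilde w^*\hat d^{\mathcal D}$, where $\tilde w^*\ge0$ is an importance ratio. As in Cen et al., $d^*$ is the stationary distribution of the target policy $\pi^*$, whose return is $V^*(\rho_0)$. Integrating out the action gives

$$
d^*(s)=u(s)\,d^{\mathcal D}(s),\qquad u(s)=\mathbb E_{a\sim\hat\pi^{\mathcal D}(\cdot|s)}\tilde w^*(s,a),\qquad \mathbb E_{d^{\mathcal D}}u=1. \tag{2}
$$

Thus Eq. (2) follows from the definition of CDE and is not an added hypothesis.

#### 3.2.2 Policy Extraction

The extracted policy $\pi=\pi_{\hat\theta}$ minimizes the sample average of

$$g_\theta(s)=D_{\rm KL}\big(\pi_\theta(\cdot|s)\,\|\,\pi^*(\cdot|s)\big).$$

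We retain two of the original hypotheses.

**Assumption 1.** The functions $g_\theta:\mathcal S\to\mathbb R$, $\theta\in\Theta$, form a $d^{\mathcal D}$-Donsker class.

**Assumption 2.** The fit is exact: $\frac1N\sum_{i=1}^N g_{\hat\theta}(s_i)=0$.

The first is contained in their Assumption 3. The second is the meaning their proof gives to the universal approximator hypothesis. Write

$$
\tau=D_{\rm TV}\big(d^{\mathcal D}(s)\|d^*(s)\big),\qquad
Z_N=\sup_{\theta\in\Theta}\Big|\mathbb E_{d^{\mathcal D}}g_\theta-\frac1N\sum_{i=1}^Ng_\theta(s_i)\Big|.
$$

### 3.3 Theoretical Analysis

**Theorem 1 (Performance gap).** *In the setting of Section 3.2, under Assumptions 1 and 2, there is a finite constant $K$, depending only on $d^{\mathcal D}$, $d^*$ and $\gamma$, such that*

$$
|V^*(\rho_0)-V^\pi(\rho_0)|\le\frac{2R_{\max}}{1-\gamma}\,\tau+e_N,
\qquad
e_N=\frac{2R_{\max}K}{(1-\gamma)^2}\sqrt{Z_N}=O_P(N^{-1/4}).
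$$

*In particular, $N^{1/(4+h)}e_N\to0$ in probability for every $h>0$. Moreover, $V^\pi(\rho_0)\to V^*(\rho_0)$ in probability.*

Appendix A.1 contains the proof. By the last assertion, the total variation term is not a persistent bias under these hypotheses. Distribution shift affects only the speed of convergence.

Cen et al. also use the symbol $\pi^*$ for the unregularized return maximizer, whose stationary distribution need not satisfy Eq. (2). If their theorem is read with that target, it holds for a simpler reason.

**Proposition 1 (Return-maximizing target).** *Suppose $\pi^*$ maximizes $V^\pi(\rho_0)$ over all policies, and $g_\theta$ is real-valued as in Assumption 1. Then $V^{\pi_\theta}(\rho_0)=V^*(\rho_0)$, whether or not Eq. (2) holds.*

This is a form of the classical fact that a policy using only optimal actions is optimal (Puterman, 1994). Appendix A.2 gives a direct proof. The performance theorem therefore holds under both readings of $\pi^*$.

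We turn to the OOD ratio bound (their Theorem 1), which is independent of the results above. Fix a state $s$. Let $\mathcal A\subset\mathbb R^d$ have sup-norm diameter $M$, and let $B(a,\varrho)$ denote the closed sup-norm ball. The OOD set $O$ consists of the actions at distance at least $\Delta a$ from each of the $n$ recorded actions at $s$, and has positive volume. The learned ratio is $\tilde w^*=(f')^{-1}(\tilde A_\phi/\alpha)$, where $\alpha>0$ and $(f')^{-1}$ is strictly increasing.

**Theorem 2 (OOD ratio bound, corrected).** *Let $a_1,\dots,a_N$ be i.i.d. uniform on $O$. Suppose that $\tilde A_\phi(s,\cdot)$, which may depend on these samples, is $L$-Lipschitz on $O$ and satisfies $\tilde A_\phi(s,a_i)\le\alpha f'(\tilde\epsilon)+\xi$ for all $i$. Fix $a\in O$ and $\delta\in(0,1)$, and put $\kappa=\frac{M^d}{N}\log\frac1\delta$. With probability at least $1-\delta$,*

$$
\tilde w^*(s,a)\le(f')^{-1}\Big(f'(\tilde\epsilon)+\frac{\xi+L\varrho}{\alpha}\Big) \tag{3}
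$$

*in each of the following cases:*

1. *$\varrho=(\Delta a^d+\kappa)^{1/d}$, $n=1$, and $B(a,\varrho)\subset\mathcal A$;*
2. *$\varrho=(n(2\Delta a)^d+\kappa)^{1/d}$, and $\mathcal A$ is an axis-parallel cube.*

Appendix A.3 contains the proof. Case 1 has the original radius and makes explicit what the original argument uses: a fixed query point, one recorded action, and a ball not cut by the boundary. The parameter $\tilde\epsilon$ is the one in their proof, while their statement prints the smaller $\epsilon=(1-\zeta)\tilde\epsilon$. Case 2 covers boundary points.

## 4 Examples

Two questions remain about the form of these results.

(1) Can the ***change of measure*** in Theorem 1 be skipped?

(2) Is the ***boundary correction*** in Theorem 2 necessary?

### 4.1 A three-state MDP

Take $\gamma=1/2$, $R_{\max}=1$, and states $(x,y,z)$, starting at $x$. The states $y$ and $z$ are absorbing, each with a single action, and pay $+1$ and $-1$ respectively. At $x$, a good action pays $+1$ and leads to $y$, while a bad action pays $-1$ and leads to $z$.

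For $0\le\beta\le1/10$, let $\pi^*$ choose the good action with probability $1-\beta$, and let $\pi$ choose it with probability $\beta$. Then

$$
d^*(s)=\Big(\tfrac12,\tfrac{1-\beta}2,\tfrac\beta2\Big),\qquad
d^\pi(s)=\Big(\tfrac12,\tfrac\beta2,\tfrac{1-\beta}2\Big),\qquad
V^*(\rho_0)-V^\pi(\rho_0)=4-8\beta .
$$

**The two averages cannot be exchanged.** Let $d^{\mathcal D}(s)=(\frac14,\frac14,\frac12)$. Eq. (2) holds. So does their Assumption 4, because $D_{\rm TV}(d^\pi(s)\|d^*(s))=\frac12-\beta\le\frac{1-\beta}2=\tau$. Their Lemma 2 would bound the gap by

$$4\tau+4\,\mathbb E_{d^{\mathcal D}}D_{\rm TV}\big(\pi(\cdot|s)\|\pi^*(\cdot|s)\big)=3-4\beta,$$

which is less than $4-8\beta$.

**The target cannot be arbitrary.** Let $\beta=1/10$ and $d^{\mathcal D}(s)=(0,\frac12,\frac12)$. Now $\pi^*$ neither satisfies Eq. (2) nor maximizes the return. Every policy has finite loss, and that loss vanishes on the data. Hence Assumptions 1 and 2 hold for $\pi$, as does their Assumption 4. Yet the gap is $3.2$ for every $N$, while $4\tau=2$.

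### 4.2 An action near the boundary

Take $\mathcal A=[0,4]$, $\Delta a=1$, and one recorded action at $1+\eta$, where $0<\eta<1$. Then $O=[0,\eta]\cup[2+\eta,4]$. Let $\tilde A_\phi(s,a)=\alpha f'(\tilde\epsilon)+(2-a)_+$, so that $L=1$.

With probability $(1-\eta/2)^N$, all samples lie in the right-hand interval. In that event $\xi=0$, and Eq. (3) at $a=0$ requires $\varrho\ge2$. The original radius $1+\frac4N\log\frac1\delta$ is below $2$ once $N>4\log\frac1\delta$. For such $N$, letting $\eta\to0$ makes the original bound fail with probability arbitrarily close to one.

## 5 Conclusion

The CDE performance bound follows from a telescoping identity and one split of a density ratio, together with the statistical facts already used in its original proof. No information about the learned policy's stationary distribution is needed.

Like the original statement, Theorem 1 concerns a fixed problem and does not account for errors in estimating the target. Its constant $K$ can be large when $u$ has a heavy tail. A rate uniform over problems would require quantitative control of that tail.

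## A Supplementary Derivations and Proofs

### A.1 Proof of Theorem 1

Write $g=g_{\hat\theta}$ and $C=2R_{\max}/(1-\gamma)$. Since $|Q^\pi|\le C/2$ and $V^\pi(s)=\mathbb E_{a\sim\pi}Q^\pi(s,a)$, Pinsker's inequality gives, at every state,

$$
\big|\mathbb E_{a\sim\pi^*}Q^\pi(s,a)-V^\pi(s)\big|
\le C\,D_{\rm TV}\big(\pi(\cdot|s)\|\pi^*(\cdot|s)\big)
\le C\min\{1,\sqrt{g(s)}\}.
$$

Apply Eq. (1) to the policy $\pi^*$ with $v=V^\pi$, so that $A_v=Q^\pi-V^\pi$. For every $K\ge0$,

$$
\begin{aligned}
(1-\gamma)\,|V^*(\rho_0)-V^\pi(\rho_0)|
&\le C\,\mathbb E_{d^{\mathcal D}}\big[u\min\{1,\sqrt g\}\big]\\
&\le C\,\mathbb E_{d^{\mathcal D}}(u-K)_+ +CK\,\mathbb E_{d^{\mathcal D}}\sqrt g\\
&\le C\,\mathbb E_{d^{\mathcal D}}(u-K)_+ +CK\sqrt{Z_N}.
\end{aligned}\tag{4}
$$

The first line uses Eq. (2), and the second uses $u\le(u-K)_++K$. The third uses Jensen's inequality and $\mathbb E_{d^{\mathcal D}}g\le Z_N$, which holds because the sample average of $g$ is zero.

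Now fix $K$ such that

$$\mathbb E_{d^{\mathcal D}}(u-K)_+\le(1-\gamma)\tau.$$

If $\tau=0$, then $u=1$ almost everywhere and $K=1$ works. If $\tau>0$, every large $K$ works, since $u$ is integrable and the left side tends to zero.

Dividing Eq. (4) by $1-\gamma$ gives the stated bound. Assumption 1 gives $Z_N=O_P(N^{-1/2})$, so $e_N=O_P(N^{-1/4})$. For the last assertion, let $N\to\infty$ and then $K\to\infty$ in Eq. (4). ∎

### A.2 Proof of Proposition 1

Let $A=Q^{\pi^*}-V^{\pi^*}$, and choose $c>0$ with $c|A|\le1/2$. Since $\mathbb E_{a\sim\pi^*}A(s,a)=0$, the formula $\pi'=(1+cA)\pi^*$ defines a policy with the same null sets as $\pi^*$ at each state. By optimality and Eq. (1) with $v=V^{\pi^*}$,

$$
0\ge(1-\gamma)\big(V^{\pi'}(\rho_0)-V^*(\rho_0)\big)=c\,\mathbb E_{s\sim d^{\pi'},\,a\sim\pi^*}A(s,a)^2 .
$$

Hence $A=0$ almost everywhere under $d^{\pi'}$.

Finiteness of $g_\theta$ gives $\pi_\theta(\cdot|s)\ll\pi^*(\cdot|s)\ll\pi'(\cdot|s)$ for all $s$. By induction on $t$, the law of $(s_t,a_t)$ under $\pi_\theta$ is absolutely continuous with respect to its law under $\pi'$. Thus $d^{\pi_\theta}\ll d^{\pi'}$ and $\mathbb E_{d^{\pi_\theta}}A=0$. Eq. (1) now gives $V^{\pi_\theta}(\rho_0)=V^*(\rho_0)$. ∎

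### A.3 Proof of Theorem 2

If some sample lies in $B=B(a,\varrho)$, the Lipschitz condition gives $\tilde A_\phi(s,a)\le\alpha f'(\tilde\epsilon)+\xi+L\varrho$, which is Eq. (3). This is certain when $\varrho\ge M$, so assume $\varrho<M$.

In case 1,
$$\mathrm{Vol}(O\cap B)\ge(2\varrho)^d-(2\Delta a)^d\ge\kappa.$$
In case 2, the set $\mathcal A\cap B$ contains a cube of side $\varrho$, so
$$\mathrm{Vol}(O\cap B)\ge\varrho^d-n(2\Delta a)^d=\kappa.$$

Since $\mathrm{Vol}(O)\le M^d$, all $N$ samples miss $B$ with probability at most $\exp(-N\kappa/M^d)=\delta$. ∎
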